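\documentclass[preprint,3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dcf}{\mathrm{DCF}}
\newcommand{\sdar}{\mathrm{SDAR}}

\theoremstyle{definition}
\newtheorem{approximation}{Approximation}[section]
\theoremstyle{remark}
\newtheorem{remarks}{Remarks}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Asymptotic Exactness of the State Dependent Attempt Rate Model of Single Cell IEEE~802.11 WLANs with Large Windows and Small Backoff Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Panda and Kumar found by simulation that the State Dependent Attempt Rate (SDAR) approximation predicts the performance of non-saturated 802.11 WLANs closely, and left its justification open. We justify it in the limit of a large minimum contention window $W$. The reference protocol has uniform counters, truncated binary exponential backoff and no retry limit. Arrivals are Poisson, buffers are infinite, and the load is bounded away from zero and from the peak throughput. The accuracy is governed by the \emph{backoff load} $u$, the largest mean number of arrivals to one node during the idle time of one initial backoff.

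For at most $W/3$ nodes, small $u$ and an explicit load condition, the stationary mean delays of the protocol and of the SDAR model equal one closed form up to a relative error $O(u+1/W)$. The collision probabilities also agree if no node carries a large share of the traffic. For arbitrarily many nodes, each with a share $O(1/W)$, and frames of at most $W^2$ backoff slots, the same closed forms are asymptotically exact as $u\to0$ over exponentially long runs from the empty state. Here collisions need not be rare. With equal arrival rates and $o(W)$ nodes, $u\to0$ is also necessary for the SDAR delay to be exact. Finally, we show that Bianchi's decoupling relation can underestimate the non-saturated collision probability by an arbitrarily large factor, even as the number of nodes tends to infinity.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In a single cell IEEE 802.11 Wireless Local Area Network (WLAN), all the nodes hear one another and share the channel through the Distributed Coordination Function (DCF). If every node always has a packet, Bianchi's fixed point analysis~\cite{bianchi,kamg} predicts the throughput well. In most WLANs, however, the queues fill and empty, and the main concern is delay. An exact description then needs a queue length, a backoff stage and a backoff counter for each node.

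Panda and Kumar~\cite{pk} replaced the stages and the counters by the following rule, which originates in~\cite{kuriakose}.

\begin{approximation}[State Dependent Attempt Rate, SDAR]
\label{approx:sdar}
If a channel slot begins with $j$ non-empty nodes, then these nodes attempt independently, each with the probability $\beta_j$ that the saturation analysis assigns to a cell of $j$ nodes.
\end{approximation}

In their simulations this rule reproduced the collision probability, the throughput and the mean delay of the full protocol. They ended their paper by noting that it had no theoretical justification. We provide one here.

The natural explanation would be that the backoff process reaches equilibrium before $j$ changes. With the parameters of the standard this explanation is not available, because $j$ is small and can change at every transmission. Indeed, the rule is false state by state. If two packets arrive together at two nodes of an otherwise empty cell, the first attempt comes after about $W/3$ slots on average under the DCF, and after about $W/4$ slots under SDAR. We show that such errors cancel in the averages, because the protocol and the approximation obey the same two conservation laws.

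\subsection{Literature Survey}

Most models of the non-saturated DCF extend Bianchi's \emph{decoupling approximation}; see, for example,~\cite{mdl,tickoo}. They assign to Node-$j$ a constant attempt probability $\tau_j$ and take the collision probability of Node-$i$ to be
\begin{equation}
\label{eq:decoupling}
1-\prod_{j\ne i}(1-\tau_j).
\end{equation}
Duffy's survey~\cite{duffy} lists rigorous support for non-saturated decoupling as an open question. Evidence against it was reported in~\cite{garetto,hdm}. Nguyen et al.~\cite{nva} observed, and modeled approximately, that collisions are more likely just after a long transmission. The same mechanism underlies our Corollary~\ref{cor:decoupling}.

Rigorous mean field results are given in~\cite{bmp,sgk,cho}. They use memoryless attempts and concern saturated nodes or stability regions. Recent work on exponential and general backoff~\cite{cmb,gl} also concerns stability. None of these works compares the SDAR model with the protocol.

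Without collisions, the SDAR model is essentially a random polling system~\cite{kl}, and with infinitely many nodes it is a retrial queue~\cite{ft}. The leading terms of the SDAR delay in \eqref{eq:simple} and \eqref{eq:wsdar} are thus of a known form. Sunny et al.~\cite{ska} used random polling as a heuristic model of the DCF and obtained an $M/D/1$ delay formula. Our first conservation law is a version, with collisions, of the Fuhrmann--Cooper decomposition~\cite{fc}, which Bouman et al.~\cite{bbl} applied to collision-free random access. We know of no earlier proof that such formulas hold for the DCF with uniform counters, collisions and exponential backoff, nor of an earlier form of our second conservation law.

\subsection{Preview of Contributions}

Let $M$ be the number of nodes, $W$ the minimum contention window, and $p$ the largest share of the traffic offered to one node. The backoff load $u$ is defined in \eqref{eq:params}. All the results assume the model of Sections~\ref{sec:model} and~\ref{sec:chains}, a large $W$, and a load bounded away from zero and from the relevant capacity.

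\begin{itemize}
\item We give closed forms for the mean delay and the collision probability. For $M\le W/3$, small $u$ and an explicit load condition, they hold in steady state for both the DCF and the SDAR model. The relative errors are $O(u+1/W)$ and $O(u+p)$, respectively (Theorem~\ref{thm:steady}). The arrival rates may be unequal.

\item For $p=O(1/W)$ and frames of at most $W^2$ backoff slots, the same closed forms are asymptotically exact for both models as $u\to0$, over exponentially long runs from the empty state (Theorem~\ref{thm:large}). This allows any number of nodes and any fixed fraction of the peak throughput. The collision probability need not vanish.

\item For equal arrival rates and small $M/W$, we bound the error of the SDAR delay from both sides. When $M/W\to0$, the error vanishes if and only if $u\to0$ (Theorem~\ref{thm:sharp}).

\item In the setting of Theorem~\ref{thm:steady}, we show that \eqref{eq:decoupling} can be wrong by an arbitrarily large factor while the SDAR model is asymptotically exact (Corollary~\ref{cor:decoupling}).
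\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec:model} lists the assumptions, and Section~\ref{sec:chains} defines the two Markov chains to be compared. The theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:decoupling} treats the decoupling relation, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Network Model and Assumptions}
\label{sec:model}

The cell has $M$ nodes with identical backoff parameters. We assume the following.

\begin{itemize}
\item Node-$i$ receives a Poisson stream of rate $\lambda_i>0$ and serves it in order of arrival from an infinite buffer. The streams are independent.
\item A transmission succeeds if and only if it is the only one. A success lasts $T_s$ and a collision lasts $T_c$, where $0<T_c\le T_s$. A backoff slot lasts $\sigma>0$.
\item The backoff stages are $0,1,\dots,m$, where $m\ge1$ is fixed. A backoff at stage $k$ is uniform on $\{1,\dots,W_k\}$, where $W_k=2^kW$. Its mean is $b_k=(W_k+1)/2$, and we write $b=b_0$.
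\item Every packet starts with a stage 0 backoff when it reaches the head of its queue. A collision takes it from stage $k$ to stage $\min(k+1,m)$. There is no retry limit.
\end{itemize}

We define
\begin{equation}
\label{eq:params}
\Lambda=\sum_i\lambda_i,\quad \alpha=\Lambda\sigma,\quad \rho=\Lambda T_s,\quad \rho_c=\Lambda T_c,\quad p=\max_i\frac{\lambda_i}{\Lambda},\quad u=\sigma b\max_i\lambda_i=p\alpha b .
\end{equation}
A small backoff load $u$ does not mean a lightly loaded channel. In the ten-node 802.11b example of~\cite{pk}, we have $u<0.021$ up to the saturation threshold of 62.5 packets/sec per node.

Throughout, $\eta\in(0,1/2)$ is a fixed margin. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$ and $\eta$.

\section{Two Coupled Queue Models}
\label{sec:chains}

\subsection{Channel Slots}

We use the channel slots of~\cite{pk}. An idle, a success and a collision slot last $\sigma$, $\sigma+T_s$ and $\sigma+T_c$, respectively. From now on, ``slot'' means channel slot.

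At the start of a slot, let $Q_i$ be the queue length of Node-$i$, let $X=\sum_iQ_i$, and let $N$ be the number of non-empty nodes. Let $U$ be the number of attempts in the slot. Let $S$ and $\chi$ be the indicators of $\{U=1\}$ and $\{U\ge2\}$, and let $F=U-S$ be the number of failed attempts. Given the attempts, the number $A$ of arrivals in the slot is Poisson with mean
\[
\mu=\alpha+\rho S+\rho_c\chi .
\]
At the end of the slot the successful packet, if any, leaves, and then the arrivals join their queues.

\subsection{The DCF Chain and the SDAR Chain}

In the \emph{DCF chain}, each non-empty node has a stage and a counter. The nodes whose counters equal 1 attempt, and every counter decreases by one. At the end of the slot, each non-empty node without a running counter draws a new one.

In the \emph{SDAR chain}, the state is $(Q_1,\dots,Q_M)$ and attempts follow Approximation~\ref{approx:sdar}. Here $\beta_j$ is the unique solution of Bianchi's equations
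\begin{equation}
\label{eq:bianchi}
\frac1{\beta_j}=\bar b\big(1-(1-\beta_j)^{j-1}\big),\qquad \bar b(z):=(1-z)\sum_{k<m}z^kb_k+z^mb_m .
\end{equation}
Both chains start empty and live on the states that can be reached from there.

\subsection{Performance Measures}

For a quantity $f$ attached to a slot, $\av f$ denotes the average of its expectations over slots $1,\dots,n$. The value $n=\infty$ stands for the stationary expectation. The throughput, the collision probability and the mean delay are
\[
\Theta=\Lambda\frac{\av S}{\av\mu},\qquad \gamma=\frac{\av F}{\av U},\qquad w=\frac{\av{X\mu+\mu^2/2}}{\Lambda\av\mu}.
\]
Thus $w$ is the expected integral of the backlog over real time, divided by the expected number of arrivals. For $n=\infty$ it is the mean sojourn time of a packet, by Little's law.

\section{Accuracy of the SDAR Approximation}
\label{sec:results}

\subsection{The Closed Forms}

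Define
\[
\varphi(Y)=\alpha e^Y+\rho Y+\rho_c(e^Y-1-Y).
\]
If the number of attempts per slot is Poisson with mean $Y$, the throughput is $\Lambda Y/\varphi(Y)$, which does not depend on $\Lambda$. We call its maximum over $Y$ the \emph{peak throughput} $\Theta_{\max}$. For $\Lambda<\Theta_{\max}$, let $Y^*$ be the smallest root of $\varphi(Y)=Y$, and put $N^*=Y^*\bar b(1-e^{-Y^*})$. The closed forms are
\begin{equation}
\label{eq:closed}
w^*=\frac{N^*}{\Lambda}+T_s+\frac{\rho T_s}{2(1-\rho)},\qquad
\gamma^*=1-e^{-Y^*}+\frac{\rho^2}{(1-\rho)W}.
\end{equation}
In each formula, the terms before the last come from a decoupled fixed point. The last term comes from the fluctuations of the backlog. If $\rho\le1-\eta$ and $\alpha$ is small, then $Y^*=\alpha(1+O(\alpha))/(1-\rho)$, and so
\begin{equation}
\label{eq:simple}
w^*=\Big(T_s+\frac{\sigma b+\rho T_s/2}{1-\rho}\Big)(1+O(\alpha)),\qquad
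\gamma^*=\frac{\alpha+\rho^2/W}{1-\rho}\,(1+O(\alpha)).
\end{equation}

\subsection{The Steady State}

\begin{theorem}
\label{thm:steady}
There is a $\delta=\delta(m,\eta)>0$ with the following property. Suppose that $W\ge1/\delta$, $M\le W/3$, $u\le\delta$, $\rho\ge\eta$ and
\begin{equation}
\label{eq:load1}
\rho+\rho_c\frac{M}{W-M}\le1-\eta .
\end{equation}
Then the DCF chain and the SDAR chain are both positive recurrent, and in steady state each of them satisfies
\[
w=w^*\big(1+O(u+1/W)\big),\qquad \gamma=\gamma^*\big(1+O(u+p)\big),\qquad \av U=\frac{\alpha}{1-\rho}\big(1+O(u+1/W)\big).
\]
\end{theorem}

\textit{Proof:} See \ref{app:steady}. \qed

\begin{remarks}
Two conservation laws (Lemma~\ref{lem:laws}) explain the agreement. The first shows that the mean delay depends on the backoff law only through its mean, apart from the packets that wait behind another packet during idle time. The second concerns collisions. Under the DCF, a collision is decided when a counter is \emph{drawn}: the draw matches each running counter with probability about $1/W$, and a match spoils two attempts. Under SDAR, a collision is decided when a node \emph{attempts}: each other contender interferes with probability about $2/W$. By level crossing, draws and attempts see almost the same mean number of other contenders.
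\end{remarks}

\subsection{The Large Cell Case}

If $M$ is much larger than $W$, the saturation throughput is close to zero, and one cannot expect a steady state at a useful load. We therefore consider a long run from the empty state, which is what a simulation measures. The load condition is now
\begin{equation}
\label{eq:load2}
\eta\,\Theta_{\max}\le\Lambda\le(1-\eta)\,\Theta_{\max}.
\end{equation}

\begin{theorem}
\label{thm:large}
For every $\varepsilon>0$ there is a $\delta=\delta(m,\eta,\varepsilon)>0$ with the following property. Suppose that \eqref{eq:load2} holds, $p\le1/(\eta W)$, $T_s\le W^2\sigma$, $W\ge1/\delta$, $u\le\delta$ and $W^6\le n\le e^{\delta W}$. Then both the DCF chain and the SDAR chain satisfy
\[
|\Theta/\Lambda-1|\le\varepsilon,\qquad |w/w^*-1|\le\varepsilon,\qquad |\gamma/\gamma^*-1|\le\varepsilon .
\]
Moreover, with probability at least $1-e^{-\delta W}$, the backlog is $O(W)$ throughout the $n$ slots.
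\end{theorem}

\textit{Proof:} See \ref{app:large}. \qed

\begin{remarks}
The theorem is uniform in $T_s/\sigma$, and it uses both ingredients of the SDAR model. If $T_s/\sigma$ is bounded, then $\gamma^*$ is bounded away from zero, and the dependence of $\beta_j$ on $j$ matters at leading order. If $T_s/\sigma$ is of order $W$ or more, then the fluctuations of $N$ matter at leading order.
\end{remarks}

For comparable arrival rates, the two theorems together cover every number of nodes.

\begin{corollary}
\label{cor:all}
Consider any sequence of cells that satisfy \eqref{eq:load2}, $p\le1/(\eta M)$ and $T_s\le W^2\sigma$, with $W\to\infty$ and $u\to0$. Take $n=\infty$ when $M\le\eta W/3$, and $n=W^6$ otherwise. Then $w_\dcf/w_\sdar\to1$. If also $M\to\infty$, then $\gamma_\dcf/\gamma_\sdar\to1$.
\end{corollary}

\textit{Proof:} Condition \eqref{eq:load2} gives $\rho\le1-\eta$ and $\eta\le\varphi(1)\le3\alpha+2\rho$. If $M\le\eta W/3$, then $\alpha\le uM/b\le u$, so Theorem~\ref{thm:steady} eventually applies with margin $\eta/3$. Otherwise Theorem~\ref{thm:large} applies with margin $\eta^2/3$. \qed

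\subsection{The Case of a Non-Vanishing Backoff Load}

\begin{theorem}
\label{thm:sharp}
There is a $\delta=\delta(m,\eta)>0$ with the following property. Suppose that the arrival rates are equal, $M\le\delta W$, $\rho\ge\eta$ and $\rho+u\le1-\eta$. Then both chains are positive recurrent, and in steady state
\begin{equation}
\label{eq:wsdar}
w_\sdar=\Big(T_s+\frac{\sigma b+\rho T_s/2}{1-\rho-u}\Big)\big(1+O(M/W)\big),
\end{equation}
\begin{equation}
\label{eq:twosided}
\frac u3\cdot\frac{Mu}{1+Mu}-O(M/W)\;\le\;1-\frac{w_\dcf}{w_\sdar}\;\le\;\frac{u}{1-\rho}+O(M/W).
\end{equation}
In particular, when $M/W\to0$, we have $w_\dcf/w_\sdar\to1$ if and only if $u\to0$.
\end{theorem}

\textit{Proof:} See \ref{app:sharp}. \qed

Thus, in this regime, the SDAR model asymptotically overestimates the delay, and its relative error is at most $u/(1-\rho)$.

\section{Failure of the Decoupling Relation}
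\label{sec:decoupling}

\begin{corollary}
\label{cor:decoupling}
Under the hypotheses of Theorem~\ref{thm:steady}, let $\tau_j$ be the true stationary probability that Node-$j$ attempts in a slot of the DCF chain. Then
\[
\gamma_\dcf=\Big(1+\frac{\rho T_s}{\sigma W}\Big)\big(1+O(u+p)\big)\sum_j\tau_j ,
\]
whereas \eqref{eq:decoupling} is at most $\sum_j\tau_j$ for every $i$.
\end{corollary}

\textit{Proof:} We have $\sum_j\tau_j=\av U$, $\alpha\le u$, $1/W\le p$ and $\rho^2/(\alpha W)=\rho T_s/(\sigma W)$. Apply Theorem~\ref{thm:steady} and \eqref{eq:simple}. \qed

For example, take equal rates, $M=\lfloor\sqrt W\rfloor$ and $T_s=\theta\sigma W$, with $\rho\in(0,1)$ and $\theta>0$ fixed. As $W\to\infty$, the number of nodes diverges and the SDAR model becomes exact. Yet \eqref{eq:decoupling} is too small by the factor $1+\rho\theta$, even when it is given the exact attempt probabilities. Hence no refinement of the single-node queueing model can repair it. For 802.11b with 1000 byte packets at 11~Mbps, $\theta$ is close to 2.

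\section{Conclusion}
\label{sec:conclusion}

For large windows and small backoff loads, and under the load conditions stated above, the SDAR model predicts the mean delay of the DCF asymptotically exactly. It also predicts the collision probability if no node dominates the traffic. Both quantities are given by \eqref{eq:closed}. The decoupling relation misses a term that is of leading order when a frame lasts as long as a contention window.

We have not made the constants explicit, so the theorems do not certify a numerical accuracy at $W=32$. They do not cover finite buffers, retry limits, post-backoff, or loads that approach capacity as $W$ grows. They concern the SDAR chain itself, and not the further state space reduction of~\cite{pk}.

\appendix

\section{Notation and a Service Time Bound}
\label{app:notation}

For a function $G$ of the state, $G'$ is its value at the end of the slot, and $\Delta G=G'-G$. If $G\ge0$ vanishes in the empty state, then $\av{\Delta G}\ge0$ for every finite $n$. We put
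\[
B=X-N,\qquad x=1+\alpha W .
\]
Thus $B$ counts the packets that wait behind another packet. We always have $\alpha\le1$, so every fixed moment of $A$, given the attempts, is $O(\mu)$. Also $\mu\le\alpha+\min(U,1)$. The polynomial $\bar b$ increases from $b$ to $b_m$ on $[0,1]$ and has derivative $O(W)$. Hence
\begin{equation}
\label{eq:beta}
1/W_m\le\beta_j\le1/b,\qquad 1/\beta_j=b+O(j).
\end{equation}

In the DCF chain, the draws at the end of a slot are made one at a time. Let $D_k$ be the number of draws at stage $k$, and let $D=\sum_kD_k\le U+A$. A draw is a \emph{hit} if its value equals that of a running counter. Let $J$ be the number of hits in the slot. Let $R$ be the sum of the counters, let $H$ be $N$ minus the number of distinct counter values, and let $N_+$ be the number of non-empty nodes at a positive stage. Then
\begin{equation}
\label{eq:book}
D_0=A-\Delta B=\Delta N+S,\qquad \Delta H=J-(U-1)\chi,\qquad \Delta R=-N+\text{(sum of the values drawn)}.
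\end{equation}
For the SDAR chain we put $H=N_+=0$.

We shall also condition on the \emph{observed history}, which records the past attempts and arrivals but not the counters. Given this history, the DCF counters are independent. The counter of Node-$i$ is uniform on $\{1,\dots,l_i\}$, where $l_i$ is its window minus the number of slots since its draw. So in both chains the non-empty nodes attempt independently, with probabilities $h_i\ge1/W_m$; here $h_i=1/l_i$ or $h_i=\beta_N$. Let $\pi=\prod_i(1-h_i)$ be the conditional probability of an idle slot. Then every non-empty node satisfies
\begin{equation}
\label{eq:hazard}
P(\text{Node-}i\text{ succeeds}\mid\text{observed history})\ge\pi/W_m .
\end{equation}

For $\nu\le1/3$, the \emph{capped} chain drops every arrival that would make more than $\nu W$ nodes non-empty. If $M\le\nu W$, it is the original chain.

\begin{lemma}
\label{lem:service}
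In either capped chain, from any state, the expected number of slots until a given head-of-line packet leaves is $O(W)$.
\end{lemma}

\textit{Proof:} In the SDAR chain, $\pi\ge1-N/b\ge1/3$, and \eqref{eq:hazard} suffices.

In the DCF chain, all the initial counters expire within $W_m$ slots, after which \eqref{eq:hazard} applies. Let $\tau$ be the number of further slots that the packet needs, truncated at an arbitrary finite level. By \eqref{eq:hazard}, the expected number of idle slots among these is at most $W_m$. Let $d$ be the expected number of draws in these slots. Every draw has mean at least $b$, so the formula for $\Delta R$ gives
\begin{equation}
\label{eq:draws}
bd\le\nu W(\E\tau+W_m).
\end{equation}
The expected number of busy slots is at most $\nu W+d$. Thus $\E\tau\le W_m+W/3+\frac23(\E\tau+W_m)$, and $\E\tau\le6W_m$. \qed

\section{Moment Bounds}
\label{app:moments}

\begin{lemma}
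\label{lem:moments}
Let $\nu\le1/3$, $\alpha\le1$ and $\rho+\rho_c\nu/(1-\nu)\le1-\eta$. In either capped chain, for every finite $n$,
\begin{equation}
\label{eq:m1}
\av U+\av N/W\lesssim\alpha,\qquad \av{X(\alpha+U)}\lesssim\alpha x+\alpha\av B .
\end{equation}
If $u$ is small enough in terms of $m$ and $\eta$, then also, for every $K\ge1$,
\begin{equation}
\label{eq:m2}
\av B\lesssim ux,\qquad \av{X\min(X,K)(\alpha+U)}\lesssim\alpha x(x+uK).
\end{equation}
\end{lemma}

\textit{Proof:} Let $V=\E(U\mid\text{state})+N/W$. We first find a state function $Z\asymp X$ and a constant $c>0$ such that
\begin{equation}
\label{eq:Z}
\Delta Z\le\alpha-cV+\xi,\qquad \E\xi=0,\quad \E\xi^2\lesssim\alpha+V,\quad \E|\xi|^3\lesssim(X+1)(\alpha+V),
\end{equation}
where the expectations are conditional on the state. In this proof, $A$ includes the dropped arrivals.

\emph{The SDAR chain.} Take $Z=X$. Let $P_s$ and $P_c$ be the probabilities of a success and of a collision. We have $\beta_N/(1-\beta_N)\le2/(W-1)$ and $\binom N{j+1}\le N((N-1)/2)^j$. Therefore
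\[
\frac{P_c}{P_s}\le\sum_{j\ge1}\Big(\frac{N-1}{W-1}\Big)^j\le\frac{\nu}{1-\nu}.
\]
So $\E\Delta X\le\alpha-\eta P_s$. Since $P_s\asymp V$, we obtain \eqref{eq:Z} with $\xi=A-S-\E(A-S)$.

\emph{The DCF chain.} Take $Z=B+c_1N+c_2R/W+c_3H$, where
\[
c_3=\frac{\rho_c+\eta/2}{1-\nu},\qquad c_2=\frac{\eta}{2^{m+3}},\qquad c_1=1-c_3\nu-c_2\ge\rho+\frac\eta2 .
\]
By \eqref{eq:book}, $\Delta Z$ is at most $A-c_1S-c_2N/W-c_3(U-1)\chi$ plus one bounded term for each draw. A stage 0 draw is a hit with probability at most $\nu$, so its term has conditional mean at most $c_1-1+c_2+c_3\nu=0$. Each of the $U\chi$ other draws is a hit with probability at most $\nu/2$, so its term has conditional mean at most $2^mc_2+c_3\nu/2$.

Thus, apart from $\alpha-c_2N/W$, the mean change is at most $\rho-c_1\le-\eta/2$ in a success slot. In a collision slot it is at most
\[
\rho_c-c_3(U-1)+U\Big(2^mc_2+\frac{c_3\nu}2\Big)\le\frac U2\big(\rho_c-c_3(1-\nu)\big)+\frac{\eta U}8=-\frac{\eta U}8 .
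\]
Let $\xi$ be $A-\mu$ plus the centered terms of the draws. These terms form a martingale with at most $U+A$ bounded increments. Hence $\E\xi^2\lesssim\alpha+U$ and $\E|\xi|^3\lesssim\alpha+U^{3/2}$, which proves \eqref{eq:Z}.

\emph{Consequences.} Averaging \eqref{eq:Z} gives $\av V\lesssim\alpha$, the first part of \eqref{eq:m1}. Decrease $c$ so that $cV\le Z/2$. Let $f$ vanish on $(-\infty,0]$ and have derivative $z\min(z,K)$ at $z>0$. It is non-decreasing, and its second derivative is at most $2\min(|z|,K)$. Write $X_K=\min(X,K)$. Taylor's formula at $Z+\alpha-cV$ and \eqref{eq:Z} give, for some constant $c_4>0$,
\[
\E\,\Delta f(Z)\le-c_4XX_KV+O\big(\alpha+\alpha XX_K+X_KV\big).
\]
Since $\av{\Delta f(Z)}\ge0$, it follows that
\begin{equation}
\label{eq:fK}
\av{XX_KV}\lesssim\alpha+\alpha\av{XX_K}+\av{X_KV}.
\end{equation}
For $K=1$ this gives $\av{XV}\lesssim\alpha x+\alpha\av B$, and \eqref{eq:m1} follows.

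The sum of $B$ over the first $n$ slots is at most the total waiting time, in slots, of the packets that arrive in them. By Lemma~\ref{lem:service}, a packet that finds $j$ packets at its node waits $O(jW)$ slots on average. The arrivals in one slot find at most $p(X\mu+\mu^2/2)$ packets in total, on average. Hence
\[
\av B\lesssim pW\av{X\mu+\mu^2}\lesssim pW\alpha(x+\av B)\lesssim ux+u\av B .
\]
As $\av B$ is finite, $\av B\lesssim ux$ for small $u$. Then $\av{XV}\lesssim\alpha x$, and so $\av{N^2}\le W\av{XV}\lesssim x^2$. Inserting $XX_K\le4N^2+2KB$ in \eqref{eq:fK} completes the proof of \eqref{eq:m2}. \qed

\section{Two Conservation Laws}
\label{app:laws}

In this appendix the chain is uncapped, $\eta\le\rho\le1-\eta$ and $\alpha\le1$. Either $n$ is finite, or $n=\infty$ and $\av X<\infty$. In the second case, every increment $\Delta G$ used below is integrable, and so it has mean zero by stationarity. Errors will be measured by
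\[
\cE=\av{(X+x)(N+1)(\alpha+U)}/W\;\ge\;\alpha x/W .
\]

\begin{lemma}
\label{lem:errors}
In both chains,
\begin{align}
x\av F+\av{XF}+\av{(\alpha+S)(H+N_+)}&\lesssim\cE, \label{eq:e1}\\
\av{BS}&\lesssim\cE+\alpha\av B+p\av{(X+1)\min(X+1,1/p)(\alpha+U)} . \label{eq:e2}
\end{align}
\end{lemma}

\textit{Proof:} Let $G$ be a state function with $0\le G\le X$. We have $\Delta(XG)=X'\Delta G+G(A-S)$ and $\av{\Delta(XG)}\ge0$. Therefore
\begin{equation}
\label{eq:XG}
(1-\rho)\av{GS}\le\alpha\av G+\rho_c\av{X\chi}+\av{X'\Delta G}.
\end{equation}

In the SDAR chain, $\E F\le(N/b)\,\E U$ given the state, which proves \eqref{eq:e1}.

In the DCF chain, each of the at most $U+A$ draws is a hit with probability at most $N'/W$. Hence
\begin{equation}
\label{eq:J}
\av{(X'+x)J}\lesssim\cE .
\end{equation}
Next, $\av F\le2\av{(U-1)\chi}\le2\av J$. A hit is counted in $H$ for at most $W_m$ slots, so $\av H\le W_m\av J$. Similarly, $\av{N_+}\le W_m\av F$. Thus $x\av F+\alpha\av{H+N_+}\lesssim\cE$. Take $G=H$ in \eqref{eq:XG}. Since $X'\ge X$ in a collision slot,
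\[
(1-\rho)\av{HS}+(1-\rho_c)\av{X(U-1)\chi}\lesssim\cE .
\]
This bounds $\av{HS}$ and $\av{XF}$. Taking $G=N_+$, for which $\Delta G\le F$, completes the proof of \eqref{eq:e1}.

For \eqref{eq:e2}, take $G=B$. Then $\Delta B$ is at most the number of arrivals that join a non-empty queue. Given $A$, each arrival does so with probability at most $\min(1,p(N+A))$. \qed

We call the averages \emph{balanced} if $\av{\Delta G}=O(\alpha/W^2)$ for $G=X,X^2,N,N^2,R,H$. This holds when $n=\infty$. Define
\[
s=\av S,\qquad q=\frac{\av{(X-1)S}}{s},\qquad q_0=\frac{\alpha b+\rho^2/2}{1-\rho}\asymp x .
\]

\begin{lemma}
\label{lem:laws}
If the averages are balanced and $W$ is large, then in both chains
\begin{equation}
\label{eq:flow}
s=\frac{\alpha}{1-\rho}+O(\cE/x),\qquad \av U=s+O(\cE/x),\qquad \Lambda w=(q+\alpha+\rho)\big(1+O(W^{-2})\big),
\end{equation}
and the following two conservation laws hold:
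\begin{align}
(1-\rho)(q-q_0)s&=\alpha\av B+O(\cE), \label{eq:law1}\\
W\av F&=2\av{(N-1)S}+O(\cE). \label{eq:law2}
\end{align}
\end{lemma}

\textit{Proof:} The balance of $X$ gives $\av\mu=s+O(\alpha/W^2)$. With \eqref{eq:e1}, this proves the first two parts of \eqref{eq:flow}. Given the state and the attempts, $\Delta(X^2)$ has mean $2X(\mu-S)+\mu+(\mu-S)^2$. So the balance of $X^2$ gives
\[
\av{X\mu+\mu^2/2}=(q+\alpha+\rho)s+O(\alpha/W^2),
\]
which proves the third part.

\emph{The first law.} Substituting $\mu=\alpha+\rho S+\rho_c\chi$ in the term $X\mu$ above, we get
\[
(1-\rho)qs=\alpha\av N+\alpha\av B+\rho_c\av{X\chi}+\av{\mu^2}/2-\alpha s+O(\alpha/W^2).
\]
Here $\av{X\chi}$, $\alpha s$ and $\av{\mu^2}-\rho^2s$ are all $O(\cE)$. It remains to show that $\alpha\av N=\alpha bs+O(\cE)$. In the DCF chain, the balances of $R$ and $N$ give $\av N=bs+O(W\av F+\alpha/W)$. In the SDAR chain, \eqref{eq:beta} gives $\av N=\av{U/\beta_N}=bs+O(W\av F+\av{NU})$. Since $\alpha\le x/W$, both estimates suffice.

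\emph{The second law, SDAR chain.} Given the state, $\E F=(1-(1-\beta_N)^{N-1})\,\E U$. By \eqref{eq:beta}, the first factor is $2(N-1)/W+O(N^2/W^2)$. Since $\av{(N-1)U}=\av{(N-1)S}+O(\av{XF})$, we obtain \eqref{eq:law2}.

\emph{The second law, DCF chain.} We first show that
\begin{equation}
\label{eq:DH}
\av{D(H'+N_+')}+\av{FN'}\lesssim\cE .
\end{equation}
Collision slots contribute $O(\av{XF})$. In the other slots, $D\le S+A\le X'+1$, $N_+'\le N_+$ and $H'\le H+J$. So \eqref{eq:DH} follows from \eqref{eq:e1} and \eqref{eq:J}.

The successive draws of a slot find $j=N-U,\dots,N'-1$ running counters. A draw is a hit with probability at most $j/W$. All the running stage 0 counters lie in $\{1,\dots,W\}$. So the number of values at which a stage 0 draw would be a hit is at least $j-H'-N_+'$. There are $F$ draws at positive stages. Summing over $j$ and using \eqref{eq:DH}, we get
\[
W\av J=\Big\langle\binom{N'}2-\binom{N-U}2\Big\rangle+O(\cE)=\Big\langle\binom{N}2-\binom{N-U}2\Big\rangle+O(\cE)=\av{(N-1)S}+O(\cE).
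\]
The second step uses the balances of $N$ and $N^2$, and the third uses $\av{XF}\lesssim\cE$.

Finally, $F=2(U-1)\chi-(U-2)\chi$. The balance of $H$ gives $\av{(U-1)\chi}=\av J+O(\alpha/W^2)$. A collision of $U$ nodes requires $U-2$ earlier draws of a value that two counters already hold. At any draw there are at most $H'$ such values. Hence $W\av{(U-2)\chi}\le\av{DH'}\lesssim\cE$, and \eqref{eq:law2} follows. \qed

\section{Proof of Theorem~\ref{thm:steady}}
\label{app:steady}

Take $\nu=M/W$, so that the cap is never active and Lemma~\ref{lem:moments} applies. The empty state can be reached from every state, so each chain is irreducible. The averages $\av X$ are bounded uniformly in $n$, and only finitely many states have a given backlog. Hence each chain is positive recurrent. By Fatou's lemma, \eqref{eq:m1} and \eqref{eq:m2} also hold for $n=\infty$.

Put $\vartheta=\alpha+u+1/W$, and note that $x/W\le\vartheta$. Since $N\le\min(X,W)$, Lemma~\ref{lem:moments} with $K=W$ bounds $\cE$. With $K=1/p$, it bounds the last term of \eqref{eq:e2} by $O(\alpha x(px+u))=O(\alpha x(p+u))$. Thus
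\begin{equation}
\label{eq:inputs}
\cE+\alpha\av B\lesssim\alpha x\vartheta,\qquad \av{BS}\lesssim\alpha x(\vartheta+p).
\end{equation}

Now apply Lemma~\ref{lem:laws}. By \eqref{eq:flow}, both $s$ and $\av U$ equal $\alpha(1+O(\vartheta))/(1-\rho)$. By \eqref{eq:law1}, $q=q_0(1+O(\vartheta))$. Since $\av{(N-1)S}=qs-\av{BS}$, the law \eqref{eq:law2} gives $\gamma=(2q_0/W)(1+O(\vartheta+p))$. Comparing with \eqref{eq:simple}, we obtain
\begin{equation}
\label{eq:outputs}
w=w^*(1+O(\vartheta)),\qquad \gamma=\gamma^*(1+O(\vartheta+p)).
\end{equation}
Finally, $p\ge1/M\ge3/W$ and $\alpha=u/(pb)\le u$. This proves the theorem. \qed

The step from \eqref{eq:inputs} to \eqref{eq:outputs} used only that the averages are balanced, that $\eta\le\rho\le1-\eta$, and that $\vartheta$ is small. We use it again below.

\section{Proof of Theorem~\ref{thm:large}}
\label{app:large}

\subsection{Preliminaries}

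The ratio $\varphi(Y)/Y$ increases for $Y\ge1$. So \eqref{eq:load2} gives a $Y_1\le1$ with $\varphi(Y_1)\le(1-\eta)Y_1$. Since $\varphi$ is convex and increasing,
\begin{equation}
\label{eq:phi}
\rho\le1-\eta,\qquad Y^*\le1-\eta,\qquad \varphi'(Y^*)\le1-\eta,\qquad \alpha\le Y^*\le\alpha/\eta,\qquad 3\alpha+2\rho\ge\eta .
\end{equation}
Let $\bar Y=Y^*+\zeta$, where $\zeta>0$ is small. Then $\bar Y\le1$, and $\varphi'\le1-\eta/2$ on $[0,\bar Y]$. In particular, $Y^*$ is the only root of $\varphi(Y)=Y$ in this interval.

We fix $\zeta$ first and then a much smaller $\delta_1$. We assume that $u\le\delta_1$ and that $W$ is large. The constants in $O(\cdot)$ do not depend on $\zeta$ or $\delta_1$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cW}$, where $c>0$ may depend on all the fixed parameters.

The $\delta$ of the theorem is chosen last, much smaller than these constants $c$. Since $n\le e^{\delta W}$, any $O(nW)$ such events then hold together w.o.p. Every quantity that we average is bounded by a fixed power of $W$ plus the total number of arrivals, and this number is dominated by a Poisson variable of mean $2n$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(W^{-10})$ to every average.

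We use one standard concentration bound. Let $\xi_1,\xi_2,\dots$ be adapted, with conditional means $a_j$, and let each $\xi_j$ be conditionally Poisson or take values in $[0,1]$. Then $\exp(\theta\sum\xi_j-(e^\theta-1)\sum a_j)$ is a supermartingale for every real $\theta$. So, for $0<\theta\le1/2$, with probability at least $1-2e^{-\theta^2W}$ all the partial sums satisfy
\begin{equation}
\label{eq:conc}
\Big|\sum(\xi_j-a_j)\Big|\le\theta\Big(W+\sum a_j\Big).
\end{equation}

\begin{lemma}
\label{lem:queues}
In either chain, divide the slots $1,\dots,t$ into blocks of $12W_m$ slots, counting backwards from $t$. Let $v>0$ satisfy $pv\le1/e$. Let $\mathcal A$ be the event that $\sum\mu\le v$ in every block and $\sum\pi\ge4W_m$ in every complete block. Then the value of $B$ at the end of slot $t$ satisfies
\[
P\big(\mathcal A,\ B\ge12pv^2+z\big)\le e^{-z}\qquad(z\ge0).
\]
\end{lemma}

\textit{Proof:} Put $v_i=v\lambda_i/\Lambda\le1/e$. Fix a set $\mathcal S$ of nodes and integers $k_i\ge1$ for $i\in\mathcal S$. Let $A_i$ count the arrivals to Node-$i$ in the last $k_i$ blocks, and let $\mu_i$ be the sum of $\mu$ over those blocks. Let $S_i$ count its successes in the last $k_i-1$ blocks. Let $\pi_i$ be the sum of $\pi$ over the slots of those $k_i-1$ blocks at whose start it is non-empty. Successes of different nodes in one slot exclude each other, and the arrivals are independent given the attempts. So, by \eqref{eq:hazard},
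\[
\prod_{i\in\mathcal S}v_i^{-A_i}\exp\Big(-\frac{\mu_i}{v}-S_i+\frac{\pi_i}{2W_m}\Big)
\]
is the final value of a supermartingale that starts at 1.

Consider the part of $\mathcal A$ on which $\mathcal S$ is the set of nodes with $Q_i\ge2$ at the end of slot $t$, and on which the last slot that began with Node-$i$ empty lies in block $k_i$, for each $i\in\mathcal S$. There we have $A_i\ge Q_i+S_i$, $\mu_i\le k_iv$ and $\pi_i\ge4W_m(k_i-1)$. Hence the product is at least $e^B\prod_{i\in\mathcal S}v_i^{-2}e^{k_i-3}$. Summing over the $k_i$ and over $\mathcal S$ gives
\[
\E\big(e^B;\mathcal A\big)\le\prod_i(1+12v_i^2)\le e^{12pv^2}.
\]
Markov's inequality completes the proof. \qed

We shall take $v$ to be a large constant multiple of $(\alpha+\zeta)W$. Since $pW\le1/\eta$, we have $pv\lesssim u+\zeta$ and $pv^2\lesssim(u+\zeta^2)W$. So, on $\mathcal A$, w.o.p.,
\begin{equation}
\label{eq:Bsmall}
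B\le12pv^2+\delta_1W\lesssim(\delta_1+\zeta^2)W .
\end{equation}

\subsection{Confinement of the DCF Chain}

Define the smoothed rates of the draws by
\[
y_k(t)=\frac1{W_k}\sum_{t'=t-W_k}^{t-1}D_k(t'),\qquad Y(t)=\sum_{k=0}^my_k(t),
\]
where $D_k(t')=0$ for $t'\le0$. For a vector $y$ with sum $Y$, define
\[
\Phi_0(y)=e^{-Y}\varphi(Y),\qquad \Phi_k(y)=(1-e^{-Y})y_{k-1}\quad(0<k<m),\qquad \Phi_m(y)=(1-e^{-Y})(y_{m-1}+y_m).
\]
The derivative of $\Phi_0$ with respect to $Y$ is $e^{-Y}(\rho(1-Y)+\rho_cY)$. So $\Phi$ is monotone and Lipschitz on $\{y\ge0:Y\le1\}$.

Put $g=1-e^{-\bar Y}+\eta\zeta/12$. Let $\bar y_k=\bar Y(1-g)g^k$ for $k<m$, and $\bar y_m=\bar Yg^m$. Since $\varphi(\bar Y)\le\bar Y-\eta\zeta/2$, we have
\begin{equation}
\label{eq:barrier}
\Phi_0(\bar y)\le\bar y_0-\eta\zeta/12,\qquad \Phi_k(\bar y)\le(1-\eta\zeta/12)\,\bar y_k\quad(k\ge1).
\end{equation}
Also $\bar y_k\gtrsim\zeta^{k+1}$. Let $\tau$ be the first slot $t$ at which $y(t)\le\bar y$ fails. We show that $\tau>n+1$ w.o.p.

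Let $I$ be an interval of at most $W_m$ slots. The estimates that follow hold w.o.p.\ on the event $I\subset[1,\tau)$. On this event, only $O(W)$ draws are made in the $W_m$ slots that precede any slot of $I$. Let $h^{(k)}$ be the sum of the $h_i$ over the nodes at stage $k$. We claim that
\begin{equation}
\label{eq:claim}
\sum_{t\in I}\Big(\sum_k|h^{(k)}(t)-y_k(t)|+\sum_ih_i(t)^2\Big)=O(\delta_1W).
\end{equation}

Call a node \emph{late} if $l_i<\delta_1W$. A draw leads to an attempt by a late node with probability at most $\delta_1$. By \eqref{eq:conc}, applied along the draws, there are $O(\delta_1W)$ such attempts in $I$. By \eqref{eq:conc}, applied along the observed history, the $h_i$ of the late nodes then have sum $O(\delta_1W)$ over $I$.

Now consider the nodes that are not late in slot $t$. Let $1\le j\le W_k+1-\delta_1W$. A stage $k$ draw of value $r$ in slot $t-j$ contributes $\mathbf 1_{\{r\ge j\}}/(W_k-j+1)$ to $h^{(k)}(t)$. This contribution is at most $1/(\delta_1W)$, and its mean at the time of the draw is exactly $1/W_k$. Multiply by $\delta_1W$ and apply \eqref{eq:conc} with $\theta=\delta_1^2$. It follows that the total contribution equals the number of these draws divided by $W_k$, up to $O(\delta_1)$.

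This ratio differs from $y_k(t)$ only through the draws with a larger $j$. Each draw has such a $j$ for at most $\delta_1W$ values of $t$, so the differences have sum $O(\delta_1W)$ over $I$. Finally, the nodes that are not late contribute $O(1/(\delta_1W))$ to $\sum_ih_i^2$ in each slot. This proves \eqref{eq:claim}.

By Le Cam's inequality~\cite{lecam}, a sum of independent Bernoulli variables with means $h_i$ is within total variation distance $\sum h_i^2$ of the Poisson law with the same mean. So the numbers of attempts at the various stages are, conditionally, close to independent Poisson variables with means $y_k(t)$. The distance is at most the summand in \eqref{eq:claim}. The number of failed attempts at stage $k$ is the number of attempts, which has mean $h^{(k)}$, minus an indicator. Hence \eqref{eq:claim} and \eqref{eq:conc} give the following, where $\approx$ means equality up to $O(\delta_1W)$:
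\begin{equation}
\label{eq:lln}
\sum_I\pi\approx\sum_Ie^{-Y},\quad \sum_IS\approx\sum_IYe^{-Y},\quad \sum_IA\approx\sum_I\mu\approx\sum_I\Phi_0(y),\quad \sum_ID_k\approx\sum_I\Phi_k(y)\ \ (k\ge1).
\end{equation}

Before $\tau$ we have $e^{-Y}\ge1/e$ and $\Phi_0(y)\le\bar Y\lesssim\alpha+\zeta$. So \eqref{eq:lln} implies the event $\mathcal A$ for every $t<\tau$ with $t\le n$, and \eqref{eq:Bsmall} holds at the end of every such slot. Suppose that $\tau\le n+1$. From $D_0=A-\Delta B$, \eqref{eq:lln} and the monotonicity of $\Phi$, we get
\[
y_0(\tau)\le\Phi_0(\bar y)+O(\delta_1+\zeta^2),\qquad y_k(\tau)\le\Phi_k(\bar y)+O(\delta_1)\quad(k\ge1).
\]
If $\zeta$ and then $\delta_1$ are small enough, \eqref{eq:barrier} gives $y(\tau)\le\bar y$, a contradiction. So $\tau>n+1$ w.o.p. Since $N(t)\le W_mY(t)$, we conclude that w.o.p.
\begin{equation}
\label{eq:confined}
X\lesssim(\alpha+\zeta)W\quad\text{throughout the run.}
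\end{equation}

\subsection{Confinement of the SDAR Chain}

Here put $Y=N\beta_N$ and $\psi(Y)=Y\bar b(1-e^{-Y})$. On bounded intervals, $b\le\psi'\lesssim W$. While $N=O(W)$, equation \eqref{eq:bianchi} gives
\begin{equation}
\label{eq:sdardrift}
N=\psi(Y)+O(1),\qquad \E(\Delta X\mid\text{state})=e^{-Y}(\varphi(Y)-Y)+O(1/W).
\end{equation}
Until $X$ exceeds $\psi(\bar Y)$, we have $Y\le\bar Y+O(1/W)$. Hence $\pi\ge1/3$, and $\mu$ has conditional mean $O(\alpha+\zeta)$. By \eqref{eq:conc} and Lemma~\ref{lem:queues}, the bound \eqref{eq:Bsmall} holds w.o.p.\ until then.

Suppose that \eqref{eq:Bsmall} holds and that $\psi(Y^*+\zeta/2)\le X\le\psi(\bar Y)$. Then $Y\ge Y^*+\zeta/4$, so the drift in \eqref{eq:sdardrift} is at most $-\eta\zeta/30$. The increments of $X$ have uniformly bounded exponential moments. So, for a small $\theta>0$, the process $e^{\theta X}$ is a supermartingale in this region. The region has width at least $b\zeta/2$. Therefore an upward crossing that starts in a given slot has probability at most $e^{-cW}$. Thus $X\le\psi(\bar Y)$ throughout the run w.o.p., and \eqref{eq:confined} holds for the SDAR chain too.

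This proves the last assertion of the theorem. It also gives $\av{\Delta G}=O(W^2/n)$ in both chains, for each $G$ in the definition of balance. By \eqref{eq:phi} and $T_s\le W^2\sigma$, we have $\alpha\gtrsim W^{-2}$. Since $n\ge W^6$, the averages are balanced. In particular, $\Theta=\Lambda(1+O(W^{-2}))$.

\subsection{The Case of Small $\alpha$}

Let $\alpha\le\alpha_0$, and take $\nu=\eta/3$. Choose $\alpha_0\le\eta/9$ and $\zeta$ so small that \eqref{eq:confined} implies $X\le\nu W$. Then the capped and the uncapped chain coincide throughout the run w.o.p. By \eqref{eq:phi}, we have $\rho\ge\eta/3$ and $\rho+\rho_c\nu/(1-\nu)\le1-\eta/2$.

Apply Lemma~\ref{lem:moments} to the capped chain, with margin $\eta/3$. The averages of the two chains differ by $O(W^{-10})$. So \eqref{eq:inputs} holds for the uncapped chain, and \eqref{eq:outputs} follows. If $\alpha_0$ and $\delta$ are small enough in terms of $\varepsilon$, this proves the theorem for $\alpha\le\alpha_0$.

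\subsection{The Case of $\alpha$ Bounded Below}

Let $\alpha\ge\alpha_0$. The constants may now depend on $\alpha_0$. Fix a small $\varepsilon_1>0$; we choose $\delta_1$ after $\varepsilon_1$. Since $pW\lesssim u$ in this case, the first inequality of \eqref{eq:Bsmall} gives $B=O(\delta_1W)$.

\emph{The DCF chain.} By \eqref{eq:lln}, for $t>W_m$ each $y_k(t)$ is within $O(\delta_1)$ of the average of $\Phi_k(y)$ over the preceding $W_k$ slots. Let $\Phi^j$ be the $j$-th iterate of $\Phi$. By induction, for $t>jW_m$,
\[
\Phi^j(0)-C_j\delta_1\le y(t)\le\Phi^j(\bar y)+C_j\delta_1 ,
\]
where $C_j$ does not depend on $\delta_1$ or $W$.

The sequences $\Phi^j(0)$ and $\Phi^j(\bar y)$ are monotone, so they converge to fixed points of $\Phi$. Summing the coordinates of $y=\Phi(y)$ gives $\varphi(Y)=Y$, and hence $Y=Y^*$. So both limits equal the vector $y^*$ given by
\[
y^*_k=Y^*(1-\gamma_0)\gamma_0^k\quad(k<m),\qquad y_m^*=Y^*\gamma_0^m,\qquad\text{where }\gamma_0=1-e^{-Y^*}.
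\]
The admissible triples $(\alpha,\rho,\rho_c)$ have a compact closure, on which $Y^*$ is continuous because $\varphi'(Y^*)\le1-\eta$. By Dini's theorem, the convergence is uniform in the parameters. Choosing $j$ and then $\delta_1$, we get $y(t)=y^*+O(\varepsilon_1)$ for $jW_m<t\le n$, w.o.p. The first $jW_m$ slots are negligible in the averages. So \eqref{eq:lln} gives
\begin{equation}
\label{eq:meanfield}
\av\mu=Y^*e^{-Y^*}+O(\varepsilon_1),\qquad \av U=Y^*+O(\varepsilon_1),\qquad \av F=Y^*\gamma_0+O(\varepsilon_1),
\end{equation}
and also $\av{D_k}=y_k^*+O(\varepsilon_1)$.

The balance of $R$ now gives $\av N=\sum_kb_ky_k^*+O(\varepsilon_1W)=N^*+O(\varepsilon_1W)$. The same holds for $\av X$. By \eqref{eq:lln}, $X$ varies by $O(\varepsilon_1W)$ over any $W_m$ consecutive slots after slot $jW_m$, and $\mu$ has average $Y^*e^{-Y^*}+O(\varepsilon_1)$ over them. Therefore
\begin{equation}
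\label{eq:mfdelay}
\Lambda w=N^*+O(\varepsilon_1W).
\end{equation}

\emph{The SDAR chain.} Note that $N^*=\psi(Y^*)$. By \eqref{eq:sdardrift} and $B=O(\delta_1W)$, the drift of $X$ points towards $N^*$ and has size $\gtrsim\varepsilon_1$ whenever $|X-N^*|\ge\varepsilon_1W$ and $X\le\psi(\bar Y)$. The same exponential supermartingales, now used in both directions, show that w.o.p.\ $|X-N^*|\le2\varepsilon_1W$ from slot $O(W/\varepsilon_1)$ to the end of the run. Then $Y=Y^*+O(\varepsilon_1)$, and \eqref{eq:meanfield} and \eqref{eq:mfdelay} follow directly.

Finally, $\Lambda w^*=N^*+O(1)$ with $N^*\ge\alpha_0b$, and $\gamma^*=\gamma_0+O(1/W)$ with $\gamma_0\ge1-e^{-\alpha_0}$. Taking $\varepsilon_1$ small completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Put $\nu=M/W$. We have $p=1/M$, $\alpha b=Mu$ and $\alpha\le2\nu$. For small $\nu$, the bounds \eqref{eq:m1} hold with margin $\eta/2$; they need no condition on $u$. Since $N+1\le2M$, they give
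\begin{equation}
\label{eq:Enu}
\cE\lesssim\nu\alpha(x+\av B).
\end{equation}

\emph{Service times.} In the SDAR chain, a non-empty node succeeds in each slot with conditional probability $(1+O(\nu))/b$. So a head-of-line packet needs $b(1+O(\nu))$ further slots on average, from any state.

In the DCF chain, \eqref{eq:draws} shows that $O(M)$ draws are expected in $W_m$ slots. So a given counter is hit by a later draw with probability $O(\nu)$. By Lemma~\ref{lem:service}, a packet whose counter equals $r$ and is not shared needs $r+O(\nu W)$ further slots on average. If its counter is shared, it needs $O(W)$ slots. A new draw is a hit with probability at most $\nu$. So a packet that has not yet drawn needs $b(1+O(\nu))$ slots on average at the head of its queue.

\emph{Positive recurrence.} Let $n$ be finite. We bound $\av B$ by waiting times as in Lemma~\ref{lem:moments}, allowing $O(W)$ slots for the head-of-line packet that an arrival finds. This gives
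\[
\alpha\av B\le u(1+O(\nu))\av{X\mu}+O(\alpha x).
\]
From $\av{\Delta(X^2)}\ge0$ we get $\av{XS}\le\av{X\mu}+O(\alpha)$. Hence, by \eqref{eq:e1},
\[
(1-\rho)\av{X\mu}\le\alpha\av B+O(\alpha x+\cE).
\]
Since $u/(1-\rho)\le1-\eta$, these two bounds and \eqref{eq:Enu} give $\av B\lesssim x$ for small $\nu$, uniformly in $n$. As in \ref{app:steady}, both chains are positive recurrent. From now on $n=\infty$, so that $s\asymp\alpha$ and $\cE\lesssim\nu\alpha x$.

\emph{The mean delay.} By Little's law in slots, $\av B$ is the expected total waiting time of the packets that arrive in one slot. On average these packets find
\[
p\av{\mu(X-S)+\mu^2/2}=pqs
\]
packets at their nodes, by the balance of $X^2$. Each packet found contributes $b(1+O(\nu))$ slots, except for the head-of-line packets of the DCF chain that have already drawn.

Let $r_i$ be the counter of Node-$i$ at the start of the slot. Define
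\[
G=\sum_{i:\,r_i>1}\Big(1-\frac{r_i-1}{b}\Big)\quad\text{in the DCF chain},\qquad G=0\quad\text{in the SDAR chain},
\]
and put $g=\av{\mu G}/s$. At most $2H$ nodes have a shared counter, and these include all the colliding nodes. By \eqref{eq:e1}, $\av{\mu H}\lesssim\cE$. The service time estimates therefore give
\[
\av B=pbs\,\big(q-g+O(\nu x)\big).
\]
Substituting this in \eqref{eq:law1}, we obtain
\begin{equation}
\label{eq:qg}
(1-\rho-u)\,q=\alpha b+\rho^2/2-ug+O(\nu x).
\end{equation}
With $g=0$, this and \eqref{eq:flow} prove \eqref{eq:wsdar}. Since $B\ge0$, the law \eqref{eq:law1} also gives
\[
q_\dcf\ge q_0-O(\nu x)=\Big(1-\frac u{1-\rho}\Big)q_\sdar-O(\nu x).
\]
This is the upper bound in \eqref{eq:twosided}.

For the lower bound, we estimate $g$ in the DCF chain. Condition on the observed history and on the attempts in the current slot; these determine $\mu$. For a stage 0 node that does not attempt, $r_i-1$ is uniform on $\{1,\dots,l_i-1\}$, and so its mean is at most $b$. Every other term of $G$ is $O(1)$. Hence, by \eqref{eq:e1},
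\[
\av{(\mu-\alpha)G}\ge-O\big(\av{(S+\chi)N_+}\big)\ge-O(\cE).
\]
Over its lifetime, a stage 0 draw of value $r$ adds $\sum_{j=1}^{r-1}(1-j/b)$ to the sum of $G$, and this has mean $(W-1)/6$. Such draws occur at rate $s$. The other draws add $O(W)$ each and occur at rate $\av F\lesssim\nu s$. So $\av G=(bs/3)(1+O(\nu))$, and
\[
g\ge\alpha b/3-O(\nu x).
\]
By \eqref{eq:qg}, and since $\rho^2/2+\rho(1-\rho-u)\le1$,
\[
q_\sdar-q_\dcf\ge\frac{u\,\alpha b}{3(1-\rho-u)}-O(\nu x),\qquad q_\sdar+\alpha+\rho\le\frac{1+\alpha b}{1-\rho-u}+O(\nu x).
\]
Dividing, and using $\alpha b=Mu$ and $q_\sdar\asymp x$, gives the lower bound in \eqref{eq:twosided}. Its main term is at least $u^2/6$, which proves the last assertion of the theorem. \qed

\end{document}
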